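# A Short Proof of Consistency of the Penalized Maximum Likelihood Estimator for Identifiable Finite Skew-Laplace-Normal Mixtures

Claude

*Autonomous unpublished manuscript*

The likelihood of a finite Skew-Laplace-Normal mixture is unbounded, and Wu and Yang (2021) proposed a penalty to restore strong consistency. We give a short proof of their consistency theorem, for an exact or overfitted number of components and under weaker conditions on the penalty. A single inequality, valid on the whole parameter space, replaces the usual division into regions and the appeal to the Kiefer–Wolfowitz theorem. It gives consistency of the fitted density for every true mixture in the model. Consistency of the mixing distribution follows whenever the true one is identifiable. The original theorem does not state this hypothesis and is false without it, and we determine exactly when it holds.

Keywords: Skew-Laplace-Normal mixtures, penalized likelihood, strong consistency, Hellinger distance, identifiability

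## INTRODUCTION

Finite mixtures are a standard model for a population made of several groups. When the groups are asymmetric, one can skew a symmetric component density by the method of Azzalini [1]. Applied to the Laplace density, this gives the Skew-Laplace-Normal (SLN) density [2]

$$f(y;\theta)=\frac1\omega e^{-|y-\xi|/\omega}\,\Phi\Big(\alpha\frac{y-\xi}{\omega}\Big),\qquad \theta=(\xi,\omega,\alpha)\in\Theta=\mathbb R\times(0,\infty)\times\mathbb R. \tag{1}$$

Here $\Phi$ is the standard normal distribution function, and $\xi,\omega,\alpha$ are the location, scale and skewness.

Fix an order $p$. Let $\Gamma$ be the set of lists $G=(\pi_k,\theta_k)_{k\le p}$ with $\pi_k\ge0$, $\sum_k\pi_k=1$ and $\theta_k\in\Theta$. We also write $G$ for the mixing distribution $\sum_k\pi_k\delta_{\theta_k}$. The mixture density is

$$f_G(y)=\int f(y;\theta)\,dG(\theta)=\sum_{k=1}^p\pi_kf(y;\theta_k). \tag{2}$$

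The observations $Y_1,Y_2,\dots$ are independent with density $f_0=f_{G_0}$, where $G_0$ has exactly $p_0\le p$ atoms.

For $p\ge2$, the likelihood tends to infinity when one component collapses onto an observation. The fitted skewness can also diverge. Wu and Yang [3] therefore maximize

$$pl_n(G)=l_n(G)+p_n(G),\qquad l_n(G)=\sum_{i=1}^n\log f_G(Y_i),\qquad p_n(G)=\sum_{k=1}^p\{u_n(\omega_k)+v_n(\alpha_k)\}. \tag{3}$$

Their main result is Theorem 4 of [3] for $p=p_0$ and Theorem 6 for $p>p_0$. It asserts that, for suitable penalties, $\hat G_n\to G_0$ almost surely whenever $pl_n(\hat G_n)-pl_n(G_0)\ge c>-\infty$.

For normal mixtures, results of this kind are due to Ciuperca, Ridolfi and Idier [4] and to Chen, Tan and Zhang [5]. The simplest earlier proof we know is Chen's streamlined version [6]. Jin et al. [7] carried the method to skew normal mixtures, and [3] follows them. The method counts observations in short intervals and divides $\Gamma$ according to the number of small scales. It excludes each degenerate region by a separate estimate, and applies the theory of Kiefer and Wolfowitz [8] to what remains. Tanaka's proof for location-scale mixtures [9] also uses a partition and finite coverings.

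Our proof treats all $G$ at once. We truncate each component density at height $n^4$. This affects at most one observation per component, and the penalty pays for it. After adding $1/n$ to the truncated mixture, its logarithm has total variation $O(\log n)$. One integration by parts then compares the log-likelihood with its expectation.

Two ingredients come from earlier work. Tanaka [9, Lemma 4.1.3] used the fact that a very short interval contains at most one observation. Pal, Woodroofe and Meyer [10, Lemmas 1 and 2] used the integration by parts and the Hellinger bound below for a single bounded unimodal density; see also Balabdaoui and Doss [11] for a two-component log-concave model. We join these ingredients by truncating, and bounding the variation, one component at a time.

The statement in [3] needs one correction. Since $\Phi(x)+\Phi(-x)=1$, we have the familiar reflection identity

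$$f(y;\xi,\omega,\alpha)+f(y;\xi,\omega,-\alpha)=2f(y;\xi,\omega,0). \tag{4}$$

Different mixing distributions can therefore have the same density. We call $G_0$ *identifiable in $\Gamma$* if $G\in\Gamma$ and $f_G=f_0$ imply that $G=G_0$ as measures. The strict Jensen inequalities in [3] tacitly assume this. We prove the theorem for every identifiable $G_0$, and show that it fails for every other $G_0$.

Section 2 states the lemmas and the conditions on the penalty. Section 3 states the consistency theorems, and Section 4 discusses their scope. The proofs are in the Appendix.

## PRELIMINARIES

### Technical Lemmas

The function $\log\Phi$ is concave. Indeed, with $\phi=\Phi'$, its second derivative is $-\phi\,(x\Phi+\phi)/\Phi^2$, and $x\Phi(x)+\phi(x)=\int_{-\infty}^x\Phi>0$. So the density (1) is log-concave, and hence unimodal. It is also locally Lipschitz. Since $x^je^{-x}\le1$ for $x\ge0$ and $j=0,1,2$,

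$$f(y;\theta)\le\min\Big\{\frac1\omega,\ \frac1{|y-\xi|},\ \frac{\omega}{|y-\xi|^2}\Big\}. \tag{5}$$

The true density is bounded and has exponentially decaying tails. Thus $M=\sup f_0$, $\int\sqrt{f_0}$ and $K_0=\int f_0\log f_0$ are finite.

Let $F_0$ and $F_n$ be the true and empirical distribution functions. We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [12]: for any i.i.d. real sample and any $t>0$,

$$P\big(\sup_y|F_n(y)-F_0(y)|>t\big)\le2e^{-2nt^2}.$$

**Lemma 1.** Almost surely, for all large $n$,

$$\min_{i<j\le n}|Y_i-Y_j|>n^{-4}\qquad\text{and}\qquad\sup_y|F_n(y)-F_0(y)|\le\sqrt{n^{-1}\log n}. \tag{6}$$

The other two lemmas are deterministic. They settle the identifiability question that [3] leaves untreated, and they are not needed for consistency of the density.

To allow for diverging skewness, put $\bar\Theta=\mathbb R\times(0,\infty)\times[-\infty,\infty]$ and define the densities

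$$f(y;\xi,\omega,\pm\infty)=\omega^{-1}e^{-|y-\xi|/\omega}I\{\pm(y-\xi)>0\}.$$

A *fibre* is a subset of $\bar\Theta$ obtained by fixing $(\xi,\omega)$ and letting $\alpha$ vary.

**Lemma 2.** Let $\nu$ be a finitely supported signed measure on $\bar\Theta$ such that $\int f(y;\theta)\,d\nu(\theta)=0$ for almost every $y$. Then on each fibre, $\nu$ has total mass zero and is symmetric under $\alpha\mapsto-\alpha$.

Consider two properties of $G_0$.

**(I1)** If two distinct atoms have the same location and scale, their skewness parameters are nonzero and are not negatives of each other.

**(I2)** No atom has skewness zero.

**Lemma 3.** The following are equivalent.

(a) $G_0$ is identifiable in $\Gamma$.

(b) (I1) holds, and if $p>p_0$ then (I2) holds as well.

(c) $G_0$ is the only probability measure on $\bar\Theta$ with at most $p$ atoms whose mixture density equals $f_0$ almost everywhere.

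### Choice of Penalties

Write $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. When $p>p_0$, the value $p_n(G_0)$ refers to any fixed list representing $G_0$. We impose two conditions, understood almost surely if the penalty depends on the data.

**Condition A.** $p_n(G_0)=o(n)$.

**Condition B.** $\displaystyle r_n:=\sup_{G\in\Gamma}\Big\{p_n(G)+\sum_{k=1}^p\log^+(1/\omega_k)\Big\}^+=o(n)$.

The theorems of [3] concern the penalties

$$u_n(\omega)=-a_n\Big(\frac{s_n^2}{\omega^2}+\log\frac{\omega^2}{s_n^2}\Big),\qquad v_n(\alpha)=-b_n\{\alpha^2-\log(1+\alpha^2)\}, \tag{7}$$

where $s_n^2$ is the sample variance and $a_n,b_n>0$. They make four assumptions:

1. $u_n(\omega)=o(n)$ for each $\omega$, and $\sup_\omega u_n(\omega)^+=o(n)$.
2. $u_n(\omega)<(\log n)^2\log\omega$ for $\omega<n^{-1}\log n$ and large $n$.
3. $v_n\le v_n(0)=0$, and $v_n(\alpha)\to-\infty$ as $|\alpha|\to\infty$.
4. The derivatives $u_n'(\omega)$ and $v_n'(\alpha)$ are $o(n^{1/2})$.

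These imply our conditions. Assumption 4 gives $b_n=-v_n'(1)=o(n^{1/2})$, which together with assumption 1 gives Condition A. For large $n$, assumption 2 gives $u_n(\omega)+\log^+(1/\omega)\le0$ when $\omega<n^{-1}\log n$. For all other $\omega$ we have $\log^+(1/\omega)\le\log n$. Since $v_n\le0$, it follows that $r_n\le p(\sup u_n^++\log n)=o(n)$.

The choice $a_n=b_n=1$ satisfies all four assumptions almost surely. To see this, note that $s_n^2$ has a finite positive limit, that $u_n(\omega)\le-s_n^2/(2\omega^2)$, and that $\omega^{-2}\ge(n/\log n)\log(1/\omega)$ for $\omega<n^{-1}\log n$.

## CONSISTENCY OF THE PENALIZED MLE

We consider any sequence $\hat G_n\in\Gamma$ such that

$$\liminf_{n\to\infty}\ n^{-1}\{pl_n(\hat G_n)-pl_n(G_0)\}\ge0\quad\text{almost surely}. \tag{8}$$

This includes every sequence of maximizers of $pl_n$, and every sequence with $pl_n(\hat G_n)-pl_n(G_0)\ge c>-\infty$. Define the squared Hellinger distance

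$$H^2(G)=\int\big(\sqrt{f_G}-\sqrt{f_0}\big)^2=2-2\int\sqrt{f_Gf_0}.$$

**Theorem 1.** Let $p\ge p_0$, and assume Conditions A and B. Almost surely there is a sequence $\varepsilon_n\to0$ such that, for all large $n$,

$$pl_n(G)-pl_n(G_0)\le-nH^2(G)+n\varepsilon_n\qquad\text{for every }G\in\Gamma. \tag{9}$$

In particular, (8) implies $H(\hat G_n)\to0$ almost surely, whether or not $G_0$ is identifiable.

### Consistency of the Penalized MLE When $p=p_0$

**Theorem 2.** Let $p=p_0$, and assume Conditions A and B. Suppose that $G_0$ is identifiable in $\Gamma$, or equivalently that (I1) holds. If $\hat G_n$ satisfies (8), then almost surely $\hat G_n\to G_0$ weakly. Moreover, after relabelling the components, every weight, location, scale and skewness converges to its true value.

Identifiability cannot be omitted. Take $p=p_0=2$ and

$$G_0=\tfrac23\delta_{(0,1,1)}+\tfrac13\delta_{(0,1,-1)},\qquad G_1=\tfrac13\delta_{(0,1,1)}+\tfrac23\delta_{(0,1,0)}.$$

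By (4), $f_{G_1}=f_0$. Hence $pl_n(G_1)-pl_n(G_0)=-v_n(-1)\ge0$ for every penalty allowed in [3]. The constant sequence $\hat G_n=G_1$ satisfies the stated hypotheses of Theorem 4 of [3], but does not converge to $G_0$.

### Consistency of the Penalized MLE When $p>p_0$

With surplus components, the individual parameters need not converge. The distance used in [3] is

$$D(G,G_0)=\int_\Theta|G(\theta)-G_0(\theta)|\,e^{-|\xi|-\omega-|\alpha|}\,d\theta,$$

where $G(\theta)$ denotes the distribution function of $G$.

**Theorem 3.** Let $p>p_0$, and assume Conditions A and B. Suppose that $G_0$ is identifiable in $\Gamma$, or equivalently that (I1) and (I2) hold. If $\hat G_n$ satisfies (8), then almost surely $\hat G_n\to G_0$ weakly and $D(\hat G_n,G_0)\to0$.

Theorems 2 and 3 cover every $G_0$ for which the assertion of [3] is true. If $G_0$ is not identifiable, choose $G_1\in\Gamma$ with the same density and a different mixing distribution. Under (7) with $a_n=b_n=1$, the difference $pl_n(G_1)-pl_n(G_0)=p_n(G_1)-p_n(G_0)$ converges almost surely to a finite constant. So $\hat G_n=G_1$ is again a counterexample. In fact no estimator is consistent at both $G_0$ and $G_1$, since they give the data the same law.

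## DISCUSSION

The only probabilistic inputs are Lemma 1 and the strong law of large numbers for the single function $\log f_0$. The proof needs no partition or covering of $\Gamma$, and no earlier consistency theorem.

Theorem 1 uses only that the components are unimodal, locally Lipschitz densities bounded by $1/\omega$, and that $f_0$ is bounded with $\int\sqrt{f_0}<\infty$. It therefore holds, with the same proof, for univariate normal and skew normal mixtures.

Conditions A and B allow $v_n=0$, so consistency does not require a skewness penalty. They also allow the factor $(\log n)^2$ in assumption 2 to be replaced by $1$. No smaller constant works when $p\ge2$. If $u_n(\omega)=\beta\log\omega$ near zero with $\beta<1$, then taking $\xi_1=Y_1$ and $\omega_1\to0$, with fixed positive weights, sends $pl_n$ to $+\infty$.

We have not addressed the asymptotic normality statement or the EM algorithm of [3].

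## APPENDIX

### Proof of Lemma 1

For $i\ne j$ we have $P(|Y_i-Y_j|\le n^{-4})\le2Mn^{-4}$. So the first inequality in (6) fails with probability at most $Mn^{-2}$. The second fails with probability at most $2n^{-2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Both bounds are summable, and the Borel–Cantelli lemma applies. ∎

### Proof of Theorem 1

Take $n$ for which (6) holds, and any $G\in\Gamma$. Put

$$f_k=f(\cdot\,;\theta_k),\qquad g_k=\pi_k\min(f_k,n^4),\qquad h=\log\Big(n^{-1}+\sum_{k=1}^pg_k\Big).$$

*Truncation.* Since $\pi_kf_k=g_k\max(1,n^{-4}f_k)$, we have $f_G\le e^h\prod_k\max(1,n^{-4}f_k)$. Because $f_k$ is a unimodal density, the set $\{f_k>n^4\}$ is an interval of length at most $n^{-4}$. By (6) it contains at most one observation. As $f_k\le1/\omega_k$, this gives

$$l_n(G)\le n\int h\,dF_n+\sum_{k=1}^p\log^+(1/\omega_k). \tag{10}$$

*Integration by parts.* The function $h$ is locally Lipschitz, and almost everywhere

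$$|h'|\le\sum_{k=1}^p\frac{|g_k'|}{n^{-1}+g_k}=\sum_{k=1}^p\big|\{\log(1+ng_k)\}'\big|.$$

Each function $\log(1+ng_k)$ is unimodal with values in $[0,\log(1+n^5)]$. Hence $\int|h'|\le2p\log(1+n^5)$, and (6) gives

$$\int h\,dF_n-\int h\,dF_0=-\int(F_n-F_0)\,h'\,dy\le2p\log(1+n^5)\sqrt{n^{-1}\log n}. \tag{11}$$

*The expectation.* Using $\log x\le2(\sqrt x-1)$ and $e^{h/2}\le n^{-1/2}+\sqrt{f_G}$, we get

$$\int h\,dF_0-K_0=\int f_0\log\frac{e^h}{f_0}\le2\int e^{h/2}\sqrt{f_0}-2\le\frac2{\sqrt n}\int\sqrt{f_0}-H^2(G). \tag{12}$$

Combining (10)–(12) and adding the penalty proves (9) with

$$\varepsilon_n=2p\log(1+n^5)\sqrt{\frac{\log n}{n}}+\frac2{\sqrt n}\int\sqrt{f_0}+\frac{r_n}n+\Big|K_0-\frac{pl_n(G_0)}n\Big|.$$

This quantity does not depend on $G$. It tends to zero almost surely, by Conditions A and B and the strong law of large numbers. ∎

### Proof of Theorems 2 and 3

By Theorem 1, we may fix a sample path on which $H(\hat G_n)\to0$. Every subsequence has a further subsequence along which $f_{\hat G_n}\to f_0$ almost everywhere and all coordinates of $\hat G_n$ converge in the extended real line. It suffices to prove the conclusions along such a subsequence.

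Call the limits $(\pi_k^*,\theta_k^*)$, and let $J=\{k:\theta_k^*\in\bar\Theta\}$. If $k\in J$, the $k$th component density converges to $f(y;\theta_k^*)$ at every $y\ne\xi_k^*$. If $k\notin J$, then $\omega_k^*=\infty$, $|\xi_k^*|=\infty$ or $\omega_k^*=0$. In each of these cases, (5) shows that the component density converges to zero at every $y\ne\xi_k^*$. Therefore

$$f_0=f_{G^*}\ \text{ almost everywhere},\qquad\text{where }G^*=\sum_{k\in J}\pi_k^*\delta_{\theta_k^*}.$$

Integrating over $y$ shows that $G^*$ has mass one, so $\pi_k^*=0$ for $k\notin J$. Lemma 3(c) now gives $G^*=G_0$.

Thus each component either has vanishing weight or converges to an atom of $G_0$, and the limiting weights at each atom add up to its mass. It follows that $\hat G_n\to G_0$ weakly. The distribution functions converge outside finitely many hyperplanes, so $D(\hat G_n,G_0)\to0$ by dominated convergence. When $p=p_0$, each of the $p$ atoms must receive exactly one component. The limiting list is then a permutation of the true one. ∎

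### Proof of Lemma 2

We first separate the locations, and then order the remaining terms by their tails, in the manner of Teicher [13].

On each side of its location, $f(\cdot\,;\theta)$ agrees with an entire function. Fix $\xi$. The relation $\int f(y;\theta)\,d\nu=0$ holds on a short interval to the right of $\xi$, and on one to the left. Continue both identities analytically to the whole line and subtract them. The atoms located elsewhere cancel. With $t=y-\xi$ and $\nu_\omega(\alpha)=\nu\{(\xi,\omega,\alpha)\}$, we obtain, for all real $t$,

$$\sum_\omega\frac1\omega\Big\{(e^{-t/\omega}-e^{t/\omega})\sum_{\alpha\in\mathbb R}\nu_\omega(\alpha)\Phi(\alpha t/\omega)+\nu_\omega(\infty)e^{-t/\omega}-\nu_\omega(-\infty)e^{t/\omega}\Big\}=0. \tag{13}$$

For $\alpha>0$, substitute $\Phi(\alpha t/\omega)=1-\Phi(-\alpha t/\omega)$. The left side becomes a linear combination of the functions $e^{\lambda t}\Phi(-\eta t)$ with $\lambda\in\mathbb R$ and $\eta\ge0$, where $\eta=0$ accounts for the pure exponentials. Their logarithms are $-\eta^2t^2/2+\lambda t+O(\log t)$ as $t\to\infty$. So the ratio of any two distinct ones tends to $0$ or $\infty$, and they are linearly independent.

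For $0<\alpha<\infty$, the coefficient of $e^{-t/\omega}\Phi(-\alpha t/\omega)$ is $\{\nu_\omega(-\alpha)-\nu_\omega(\alpha)\}/\omega$. Hence $\nu_\omega(-\alpha)=\nu_\omega(\alpha)$. The inner sum in (13) is then the constant $m_\omega/2$, where $m_\omega=\sum_{\alpha\in\mathbb R}\nu_\omega(\alpha)$. The coefficients of $e^{-t/\omega}$ and $e^{t/\omega}$ now give $\nu_\omega(\infty)=\nu_\omega(-\infty)=-m_\omega/2$. So $\nu_\omega$ is symmetric and has total mass zero. ∎

### Proof of Lemma 3

Within a fibre we label points by their skewness. Clearly (c) implies (a).

*(a) implies (b).* For $a\ne0$ put $\mu_a=\delta_a+\delta_{-a}-2\delta_0$. By (4), adding a multiple of $\mu_a$ on any fibre leaves the mixture density unchanged. If (b) fails, one of three cases occurs.

- A fibre has atoms at $a$ and $-a$, with $a\ne0$. Subtract $w\mu_a$, where $w$ is the smaller of their weights.
- A fibre has an atom of weight $w$ at $0$ and another atom at some $a\ne0$. Add $(w/2)\mu_a$.
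- We have $p>p_0$, and a fibre has an atom of weight $w$ at $0$. Add $(w/2)\mu_1$.

Each operation gives a different probability measure with density $f_0$. The first two do not increase the number of atoms, and the third increases it by at most one. So the new measure lies in $\Gamma$, and (a) fails.

*(b) implies (c).* Let $G^*$ be a probability measure on $\bar\Theta$ with at most $p$ atoms and mixture density $f_0$. Apply Lemma 2 to $\nu=G^*-G_0$. Call a fibre *special* if $G_0$ has an atom at $0$ on it.

Consider a fibre that is not special. If $\alpha$ is an atom of $G_0$ there, then $-\alpha$ is not, by (I1). So $\nu\{\alpha\}=\nu\{-\alpha\}=G^*\{-\alpha\}\ge0$. At all other points of the fibre, $\nu=G^*\ge0$. Since $\nu$ has total mass zero on the fibre, it vanishes there.

If special fibres exist, then $p=p_0$ by (b), and each carries exactly one atom of $G_0$ by (I1). The measure $G^*$ gives each the same mass as $G_0$ does, so it has at least one atom on each. It agrees with $G_0$ elsewhere and has at most $p_0$ atoms, so it has exactly one on each. Finally, $G^*=G_0+\nu$ is symmetric on a special fibre, so that atom is at $0$. Hence $G^*=G_0$. ∎
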